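\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Oracle Property at Every Local Minimum of\\ Wide One-Hidden-Layer ReLU Networks with the Laplace Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear models, suitable nonconvex penalties make every local minimum behave like an oracle that knows the true model. We prove such a theorem for neural networks. We fit, by least squares on $n$ observations, a one-hidden-layer ReLU network with a linear skip connection, no biases and at least $n+2$ neurons. The data come from a fixed network of the same form with Gaussian noise. The inputs have a smooth, positive, symmetric, light-tailed density in fixed dimension. A Laplace penalty, tuned using $n$ alone, is applied to the squared norm of each neuron, together with either a vanishing weight decay or a norm constraint. With probability tending to one, every local minimizer has exactly the true number of neurons, and all local minimizers are asymptotically efficient. The true neurons may have arbitrary signs and arbitrary non-parallel directions. The conclusion is false for every convex penalty on the squared neuron norms, and for SCAD and MCP with vanishing thresholds.
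\end{abstract}

\section{Introduction}

A neural network is usually given many more neurons than it needs, and a penalty on the weights is expected to remove the surplus. Convex penalties remove parameters only by also shrinking the ones that remain. Nonconvex penalties were introduced to avoid this bias (Fan and Li, 2001; Zhang, 2010). Their ideal is the \textit{oracle property}: the estimator selects the true model and is then as accurate as if that model had been known in advance. In sparse linear models, under restricted strong convexity and a condition on signal strength, this can hold at every local optimum (Loh and Wainwright, 2015, 2017).

Vettam and John (2019) appealed to this theory when they proposed the Laplace and arctan penalties for neural networks. In their experiments with fully connected networks, these two penalties generally did better than SCAD and MCP. Their statistical results, however, concern linear and logistic regression. The known guarantees for local optima do not transfer to networks, because two neurons can be arbitrarily correlated and restricted strong convexity fails. This leaves the basic question open. Can a nonconvex penalty make \textit{every} local minimum of an overparameterized network both exactly sparse and efficient?

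We show that it can, for well-specified regression in fixed dimension with one wide ReLU layer, a linear skip connection and no biases. One penalty that works is
\begin{equation}\label{example}
p_n(t)=\sqrt{\frac{\log n}{n}}\Big(1-e^{-t\sqrt{\log n}}\Big)+\frac{t}{\sqrt n\,\log n},
\end{equation}
where $t$ is half the sum of the squared weights of a neuron. This is a Laplace penalty plus a small amount of ordinary weight decay. All of its local minimizers have the oracle property (Theorem-1). With a convex penalty no sequence of local minimizers has the property, and with SCAD or MCP at a vanishing threshold not all local minimizers have it (Theorem-2). The flat tail of SCAD and MCP, which is an advantage in linear models, allows a true neuron to be shared between two fitted ones.

\section{Background and Motivation}

In this section we describe the model and the estimator, and then discuss earlier work. We write `LW15' and `LW17' for the two papers of Loh and Wainwright.

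\subsection{Background}

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^d$, $d\ge2$, and
\[
Y=f^*(X)+\xi,\qquad f^*(x)=\beta^*\cdot x+\sum_{i=1}^k a_i^*\,(u_i^*\cdot x)_+ .
\]
The following assumptions are in force throughout. The law of $(X,Y)$ is fixed as $n\to\infty$.

(M1) The noise $\xi$ is $N(0,\sigma^2)$ with $\sigma>0$, and is independent of $X$.

(M2) The density of $X$ is even, positive and smooth. It and each of its derivatives are $O(e^{-c|x|^2})$ for some $c>0$. Any nondegenerate $N(0,\Sigma)$ is an example.

(M3) We have $k\ge1$, every $a_i^*$ is nonzero, and no two of the unit vectors $u_i^*$ are parallel.

The fitted network is $f(x)=\beta\cdot x+\sum_{j=1}^m c_j(w_j\cdot x)_+$, with any width $m=m_n\ge n+2$. Let $\Pn$ denote the sample average. We study the local minimizers, in all the weights jointly, of
\begin{equation}\label{obj}
\frac12\Pn\big(Y-f(X)\big)^2+\sum_{j=1}^m p_n(t_j),\qquad t_j=\frac{c_j^2+|w_j|^2}{2},\qquad\text{subject to }\sum_j t_j\le R .
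\end{equation}
Here $R\in(M^*,\infty]$ is fixed, where $M^*=\sum_i|a_i^*|$. A finite $R$ gives a side constraint as in LW15, and $R=\infty$ means that there is no constraint. Every penalty $p_n:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $p_n(0)=0$. A linear $p_n$ gives weight decay. A neuron is called \textit{nonzero} if $t_j>0$.

The skip connection absorbs the odd part of each ReLU. Put
\[
\phi_v(x)=\tfrac12|v\cdot x|,\qquad \nabla\phi_v(x)=\tfrac12\sgn(v\cdot x)\,x,\qquad \sgn 0=0 .
\]
Then
\[
f(x)=b\cdot x+\sum_j a_j\phi_{u_j}(x),\qquad a_j=c_j|w_j|,\quad u_j=\pm w_j/|w_j|,\quad b=\beta+\tfrac12\sum_jc_jw_j ,
\]
where terms with $w_j=0$ are omitted. We use $b$ as a coordinate in place of $\beta$, which does not affect local minimality.

An oracle that knows $k$ and the signs $\varsigma_i=\sgn a_i^*$ would fit $f_\vt(x)=b\cdot x+\sum_{i\le k}\varsigma_i\phi_{v_i}(x)$, where $\vt=(b,v_1,\dots,v_k)$. The true value $\vt^*$ has $v_i^*=|a_i^*|u_i^*$. Let
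\[
S(x)=\big(x,\ \varsigma_1\nabla\phi_{u_1^*}(x),\dots,\varsigma_k\nabla\phi_{u_k^*}(x)\big),\qquad H=\E\,S(X)S(X)^T .
\]
The matrix $H$ is positive definite. Indeed, the gradient of $x\mapsto S(x)\cdot\vt$ jumps by $\pm v_i$ across the hyperplane $u_i^*\cdot x=0$, so $S\cdot\vt=0$ almost everywhere forces $\vt=0$. Note also that $f^*=S\cdot\vt^*$.

\textbf{Definition.} A sequence of fitted networks has the \textit{oracle property} if, with probability tending to one, it has exactly $k$ nonzero neurons, and these can be labelled and oriented so that $\sgn a_i=\varsigma_i$ and $\hat\vt=(b,|a_1|u_1,\dots,|a_k|u_k)$ satisfies
\begin{equation}\label{oracle}
\hat\vt-\vt^*=H^{-1}\Pn[\xi S]+o_p(n^{-1/2}).
\end{equation}
We say that \textit{all local minimizers} have the oracle property if, with probability tending to one, local minimizers exist and all of them have this form, and the remainder in (\ref{oracle}) is uniform over them. Outer probability is used where measurability is in question.

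The expansion (\ref{oracle}) gives $\sqrt n(\hat\vt-\vt^*)\to_d N(0,\sigma^2H^{-1})$. The limiting covariance is the inverse Fisher information of the true $k$-neuron model.

We write $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and $\lesssim$ for an inequality up to a constant that does not depend on $n$, $m$ or the local minimizer. The letter $c$ denotes a positive constant of the same kind, which may change from line to line. We often use the wedge $\mathcal W(t)=\{x:\min_i|u_i^*\cdot x|\le t|x|\}$. If $|u-u_i^*|\le t$, then $\nabla\phi_u=\nabla\phi_{u_i^*}$ outside $\mathcal W(t)$. From this and (M2), for small $t$ and $|\vt-\vt^*|\le t$,
\begin{equation}\label{lin}
\E\big[(1+|X|)^4\,1_{\mathcal W(t)}(X)\big]\lesssim t,\qquad |f_\vt(x)-S(x)\cdot\vt|\lesssim t|x|\,1_{\mathcal W(Ct)}(x).
\end{equation}

\subsection{Motivation}

Vettam and John (2019) penalize each weight separately. For a statement about all local minima, the penalty has to be placed differently. The hidden layer contributes to the output only at second order near zero. A penalty that grows linearly in each weight therefore always makes the empty hidden layer a local minimum. With two or more hidden layers and no biases, even a quadratic penalty has this effect. These observations lead to the form (\ref{obj}).

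The closest earlier work is that of Pieper and Petrosyan (2022), who put a concave penalty on the outer weights of a shallow network. They showed that local minimizers have finitely many neurons, at most $n$, and obey a bound on the squared error that is linear in the penalty level. The optimality conditions in our Lemma 3.1 are essentially theirs. The use of a zero neuron to certify a local minimum goes back to Haeffele and Vidal (2017) and to convex neural networks (Bach, 2017). In our setting these ideas give a squared error of $n^{-1/2+o(1)}$. They do not identify the number of neurons or give the rate $1/n$.

Other statistical results concern global minimizers. Ohn and Kim (2022) obtained nearly minimax rates for deep networks with a clipped $L_1$ penalty. Rynkiewicz (2012) and Ho and Dinh (2021) selected the number of neurons consistently among networks of bounded width. For convex penalties, exact recovery is proved with a nondegenerate dual certificate (Duval and Peyr\'e, 2015; Del Grande, Brune and Carioni, 2026). Akiyama and Suzuki (2021) constructed one for noiseless data from orthogonal neurons with positive weights. Zhou, Ge and Jin (2021) and Zhou and Ge (2024) analyzed the population loss near the truth, and we borrow their use of test functions and of a decomposition of the residual. Without a penalty, spurious local minima are common (Safran and Shamir, 2018). Zimmermann \textit{et al.} (2026) study their removal by skip connections for planar features. To our knowledge, the oracle property at all local minimizers has not been established for any overparameterized network.

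The main obstacle is the following. Efficiency requires the slope of the penalty at a large neuron to be \textit{below} the noise level. Large neurons are thus almost unpenalized, and the usual certificate argument does not exclude a tight cluster of them with mixed signs. We exclude such clusters by contracting them toward the true direction. That this decreases the error is a positive commutator estimate, an idea from spectral theory (Mourre, 1981).

\section{Properties of the penalty functions}

We write $p=p_n$, $\lambda=p'(0+)$ and $\eta=\inf_{0\le t\le R}p'(t)$, and require four properties.

(P1) \textit{Strict concavity.} The function $p$ is $C^2$ on $[0,\infty)$, with $p'>0$ and $p''<0$. Moreover $-p''(t)=n^{-1/2+o(1)}$ uniformly on every bounded subinterval of $[0,\infty)$.

(P2) \textit{Sparsity.} $\sqrt n\,\lambda\to\infty$.

(P3) \textit{Near-unbiasedness.} $\sqrt n\,p'(t)\to0$ for every fixed $t>0$.

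(P4) \textit{Control of large neurons.} $\eta\ge n^{-1/2-o(1)}$.

Properties (P2) and (P3) are the classical requirements of Fan and Li (2001). When $R<\infty$, (P4) follows from (P1), because $p'(R)\ge\int_R^{R+1}|p''|$. Integrating $p''$ also shows that, for every fixed $c>0$ and all large $n$,
\begin{equation}\label{pen}
\lambda=n^{-1/2+o(1)},\qquad \lambda/\eta=n^{o(1)},\qquad p'(t)\ge\lambda/2\quad\text{for }t\le n^{-c}.
\end{equation}

For examples, take
\[
p_n(t)=\frac{\log n}{\gamma\sqrt n}\,p_0(\gamma t)+\frac{t}{\sqrt n\log n},
\]
where the last term may be dropped if $R<\infty$. Differentiation verifies (P1)--(P4) for the Laplace function $p_0(t)=1-e^{-t}$ (Trzasko and Manduca, 2009) with $\gamma=\sqrt{\log n}$, which is (\ref{example}). With $\gamma=\log^2n$ they also hold for the Geman--McClure function $t/(1+t)$, for $\log(1+t)$, and for the shifted arctan function $\arctan(1+t)-\pi/4$ (compare Selesnick and Bayram, 2014). The unshifted arctan has $p_0''(0)=0$ and is not covered.

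We next record what local minimality implies. For a fitted network with residual $r=Y-f(X)$ and a unit vector $u$, let
\[
q(u)=\Pn[r\,\phi_u],\qquad G(u)=\Pn[r\,\nabla\phi_u],\qquad\text{so that }q(u)=u\cdot G(u).
\]

\textbf{Lemma 3.1.} Under (P1), every local minimizer of (\ref{obj}) satisfies the following.

(a) $\Pn[rX]=0$, and $t_j=|a_j|$ for all $j$.

(b) There is $\nu\ge0$, equal to zero unless $\sum_j|a_j|=R$, such that $\sup_u|q(u)|\le\lambda+\nu$ and $\sgn(a_j)\,q(u_j)=p'(|a_j|)+\nu$ for every nonzero neuron.

(c) Two nonzero neurons $j\ne l$ of the same sign satisfy $\Pn(\phi_{u_j}-\phi_{u_l})^2\ge-p''(|a_j|)-p''(|a_l|)$.

(d) Every nonzero neuron satisfies $|G(u_j)-q(u_j)u_j|\le\Pn\big[|r|\,|X|\,1\{u_j\cdot X=0\}\big]$.

\textbf{Proof:} (a) The first identity is stationarity in $b$. If $|c_j|\ne|w_j|$, then replacing $(c_j,w_j)$ by $(\theta c_j,w_j/\theta)$, for a suitable $\theta$ near one, lowers $t_j$ without changing $f$.

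(b) Suppose that all $m\ge n+2$ neurons are nonzero. Then there is $h\in\mathbb R^m\setminus\{0\}$ such that $\sum_j\sgn(a_j)h_j=0$ and $\sum_jh_j\phi_{u_j}$ vanishes on the sample. Along $a+th$, for small $|t|$, the loss and $\sum_j|a_j|$ are constant while the penalty is strictly concave. This contradicts local minimality, so some neuron is zero.

For a nonzero neuron, the derivative of the objective in $|a_j|$ is $-\nu_j$, where $\nu_j=\sgn(a_j)q(u_j)-p'(|a_j|)$. Decreasing $|a_j|$ shows that $\nu_j\ge0$. Transferring mass between neurons shows that the $\nu_j$ have a common value $\nu$. If the constraint is slack, increasing $|a_j|$ shows that $\nu=0$. We also set $\nu=0$ if all neurons are zero. Now move a zero neuron to $(\pm\sqrt t,\sqrt t\,u)$, and remove mass $t$ from a nonzero neuron if the constraint is tight. The objective changes by $t(\lambda+\nu\mp q(u))+o(t)$, which gives the bound on $q$.

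(c) This is the second-order condition for transferring mass between the two neurons.

(d) Let $y\perp u_j$ be a unit vector. Rotating $u_j$ toward $\pm y$ gives the one-sided derivatives
\[
-a_j\big(\pm G(u_j)\cdot y+\tfrac12\Pn[r\,|y\cdot X|\,1\{u_j\cdot X=0\}]\big),
\]
and both must be nonnegative. \done

\section{Asymptotics of local minimizers}

In this section we state and prove the main result.

\noindent\textbf{\underline{Theorem-1}}: Assume (M1)--(M3), $m\ge n+2$ and $M^*<R\le\infty$. If $p_n$ satisfies (P1)--(P4), then all local minimizers of (\ref{obj}) have the oracle property. In particular, every sequence $\hat f$ of local minimizers satisfies $n\|\hat f-f^*\|^2/\sigma^2\to_d\chi^2_{d(k+1)}$.

The proof needs two lemmas, one on the geometry of ReLU neurons and one on the effect of sampling.

\subsection*{The covariance operator of the neurons}

Let $\Omega$ be the unit sphere with $u$ and $-u$ identified. It is a compact manifold of dimension $d-1$. Write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t(\Omega)$, and put $s=(d+2)/2$. We use the following standard facts (Taylor, 1981, Chapter II; Taylor, 2011, Chapter 13). In them, `operator' means a scalar classical pseudodifferential operator on $\Omega$.

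(A1) An operator of order $\alpha$ is bounded from $H^t$ to $H^{t-\alpha}$. The commutator of operators of orders $\alpha$ and $\alpha'$ has order $\alpha+\alpha'-1$. Its principal symbol is $-\mathrm i$ times the Poisson bracket of theirs.

(A2) (G\aa rding's inequality.) If a self-adjoint operator $P$ of order $-2s$ has a positive principal symbol, then $\langle P\Delta,\Delta\rangle\ge c\|\Delta\|_{-s}^2-C\|\Delta\|_{-s-1/2}^2$ for all $\Delta\in H^{-s}$.

(A3) Since $s-(d-1)/2=3/2$, we have $H^s\subset C^{1,1/2}$, and finite measures belong to $H^{1-s}$. Moreover,
\[
\|\psi\tilde\psi\|_s\lesssim\|\psi\|_\infty\|\tilde\psi\|_s+\|\psi\|_s\|\tilde\psi\|_\infty,\qquad \|\nabla\psi\|_\infty\lesssim\|\psi\|_\infty^{1/3}\|\psi\|_s^{2/3}.
\]

Let $K$ be the integral operator on $\Omega$ with kernel $\E[\phi_u(X)\phi_v(X)]$.

\textbf{Lemma 4.1.} $K$ is a self-adjoint classical pseudodifferential operator of order $-2s$ with positive principal symbol. It is an isomorphism from $H^t$ onto $H^{t+2s}$ for every $t$, and $\langle K\Delta,\Delta\rangle\asymp\|\Delta\|_{-s}^2$.

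\textbf{Proof:} Polar coordinates give $K=\mathcal C\rho\,\mathcal C$. Here $\mathcal C$ is the cosine transform, with kernel $|u\cdot v|$, and $\rho$ is multiplication by a function that is smooth and positive by (M2). On spherical harmonics of even degree $l$, the transform $\mathcal C$ acts as a fixed nonzero multiple of
\[
(-1)^{l/2}\Lambda(l),\qquad \Lambda(l)=\Gamma\Big(\frac{l-1}2\Big)\Big/\Gamma\Big(\frac{l+d+1}2\Big)
\]
(Groemer, 1996, Section 3.4). These numbers are nonzero and of size $(1+l)^{-s}$. So $\mathcal C$ is an isomorphism from $H^t$ onto $H^{t+s}$, and the last two assertions follow.

Let $N$ multiply harmonics of degree $l$ by $l$. It is an elliptic operator of order one, being a shifted square root of a shifted Laplacian. By Stirling's series and the functional calculus for such operators (Strichartz, 1972; Taylor, 1981, Chapter XII), $\Lambda(N)$ is a classical operator of order $-s$ with positive principal symbol. Put $U=e^{\mathrm i\pi N/2}$, so that $U=U^{-1}$ on $\Omega$. Egorov's theorem (Taylor, 1981, Chapter VII) states that $U\rho\,U^{-1}$ is an operator of order zero whose principal symbol is $\rho$ transported by the geodesic flow. This symbol is positive. Finally, $K$ is a positive multiple of $\Lambda(N)(U\rho\,U^{-1})\Lambda(N)$. \done

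\subsection*{The effect of sampling}

To a fitted network we attach the signed measure $\mu=\sum_ja_j\delta_{u_j}$ on $\Omega$, and we define $\mu^*$ in the same way. Put
\[
\Delta=\mu-\mu^*,\qquad g=\int\phi_v\,d\Delta(v),\qquad \eps=\|g\|,\qquad Q=K\Delta .
\]
Thus $Q(u)=\E[g\phi_u]$, and we write $\nabla Q(u)=\E[g\nabla\phi_u]$. By Lemma 4.1,
\begin{equation}\label{dual}
\eps^2=\int Q\,d\Delta,\qquad \|Q\|_s\asymp\|\Delta\|_{-s}\asymp\eps,\qquad \Big|\int\psi\,d\Delta\Big|\lesssim\eps\|\psi\|_s .
\end{equation}
The residual is $r=\xi-(b-b^*)\cdot X-g(X)$. Since $\nabla\phi_u$ is even in $x$ and $X$ is symmetric, the population versions of $q$ and $G$ are $-Q$ and $-\nabla Q$. The sampling errors are therefore
\[
z=q+Q,\qquad Z=G+\nabla Q .
\]
Let $\|\psi\|_{\mathrm{Lip}}$ be the sum of the supremum norm and the Lipschitz constant, and let $\|\Delta\|_\flat=\sup\{\int\psi\,d\Delta:\|\psi\|_{\mathrm{Lip}}\le1\}$. By (P2) we can fix a sequence $\omega=\omega_n$ with
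\[
\sqrt n\,\omega\to\infty,\qquad \omega=o(\lambda).
\]

\textbf{Lemma 4.2.} Under the assumptions of Theorem-1, the following holds with probability tending to one. The eigenvalues of $\Pn[XX^T]$ lie between two positive constants, $|\Pn[\xi X]|\le\omega$, and every local minimizer satisfies, with $L=1+\|\Delta\|_\flat$:

(a) $\sum_j|a_j|\le n^{o(1)}$ and $\nu\lesssim\lambda$;

(b) $\sup_u|Z(u)|+\|z\|_{\mathrm{Lip}}\lesssim\omega L$, and $|Z(u)-Z(u_i^*)|\lesssim\omega L\,|u-u_i^*|^{1/4}$ for all unit $u$ and all $i$;

(c) $|G(u_j)-q(u_j)u_j|\lesssim L\,n^{-1}\log n$ for every nonzero neuron.

The proof is given in Appendix A.

\subsection*{Proof of Theorem-1}

A global minimizer exists almost surely for $n\ge d$, because $\eta>0$ and the inputs span $\mathbb R^d$. We work on the event of Lemma 4.2, take $n$ large, and fix any local minimizer. By Lemma 3.1(b), neurons of opposite signs cannot share a direction, so $|\mu|=\sum_j|a_j|\delta_{u_j}$. The same lemma gives
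\begin{equation}\label{pos}
q\,d\mu\ge\eta\,d|\mu| .
\end{equation}
Let $D(u)$ be the distance in $\Omega$ from $u$ to $\{u_1^*,\dots,u_k^*\}$, and put
\[
M_\alpha=\int D^\alpha\,d|\mu|,\qquad T(h)=|\mu|\{D>h\}.
\]
Fix $h_0>0$ smaller than a tenth of the injectivity radius of $\Omega$ and of every distance between true directions. Let $\psi_{u,h}(v)=\psi_0(\operatorname{dist}(u,v)/h)$, where $\psi_0$ is smooth and nonincreasing, equals one on $[0,\frac12]$, and vanishes on $[1,\infty)$. By scaling and (\ref{dual}), for $0<h\le h_0$,
\begin{equation}\label{bump}
\|\psi_{u,h}\|_s\lesssim h^{-3/2},\qquad \Big|\int\psi_{u,h}\,d\Delta\Big|\lesssim\eps h^{-3/2}.
\end{equation}

The argument has three parts. Steps 1--3 bring $\eps^2$ polynomially below $n^{-1/2}$. Steps 4--6 then separate neurons of opposite signs and merge nearby neurons of the same sign. Steps 7 and 8 remove the remaining small neurons and derive (\ref{oracle}).

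\underline{\textit{Step 1: a slow rate.}} By (\ref{pos}), Lemma 3.1(b) and Lemma 4.2,
\[
\eps^2=\int z\,d\Delta-\int q\,d\mu+\int q\,d\mu^*\le\omega n^{o(1)}+(\lambda+\nu)M^*\le n^{-1/2+o(1)}.
\]
Smoothing a function with $\|\psi\|_{\mathrm{Lip}}\le1$ at scale $h$ changes it by $O(h)$ uniformly, and produces a function with $H^s$ norm $O(h^{-s})$. Hence $\|\Delta\|_\flat\lesssim hn^{o(1)}+\eps h^{-s}$. The choice $h=n^{-1/(8s)}$ gives $\|\Delta\|_\flat\le n^{-c}$. From now on we may therefore take $L\le2$ in Lemma 4.2.

It follows that $\|Q\|_\infty=\|z-q\|_\infty\lesssim\lambda$, so $\|\Delta\|_{-2s}\lesssim\lambda$ by Lemma 4.1. Interpolating between $H^{-s}$ and $H^{-2s}$,
\begin{equation}\label{weak}
\|\Delta\|_{-s-1/2}^2\lesssim\eps^{2-1/s}\lambda^{1/s}\le n^{-1/2-c}.
\end{equation}

\underline{\textit{Step 2: the mass lies near the true directions.}} Let $\chi(u)=\prod_i(1-(u\cdot u_i^*)^2)$. This function is smooth and $\chi\asymp D^2$, so $\chi\mu=\chi\Delta$. The commutator $[\chi,K]$ has order $-2s-1$. Hence
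\[
\int\chi^2Q\,d\Delta=\langle K\chi\Delta,\chi\Delta\rangle+\langle[\chi,K]\Delta,\chi\Delta\rangle\ge-C\|\Delta\|_{-s-1/2}^2 .
\]
Together with (\ref{pos}) and (\ref{weak}), this gives
\[
\eta M_4\lesssim\int\chi^2q\,d\mu=\int\chi^2(z-Q)\,d\Delta\lesssim\omega\|\Delta\|_\flat+\|\Delta\|_{-s-1/2}^2\le n^{-1/2-c}.
\]
Thus $M_4\le n^{-c}$, and H\"older's inequality gives $M_1\le M_0^{3/4}M_4^{1/4}\le n^{-c}$.

\underline{\textit{Step 3: contraction toward the true directions.}} Choose a smooth vector field $V$ on $\Omega$ that equals $\sum_ly_l\,\partial/\partial y_l$ in normal coordinates $y$ near each $u_i^*$. Then $|V|\lesssim D$. For a constant $B>0$ define
\[
A\psi=V\cdot\nabla\psi+B\chi^2\psi .
\]
The quantity $\int AQ\,d\mu$ is the rate at which $\eps^2/2$ decreases when each neuron moves with velocity $-V$ and its mass decays at rate $B\chi^2$. To bound it from below, consider the self-adjoint operator
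\[
AK+KA^*=[V,K]-K\operatorname{div}V+B(\chi^2K+K\chi^2),
\]
which has order $-2s$. Let $\kappa(y,\zeta)>0$ be the principal symbol of $K$. It is homogeneous of degree $-(d+2)$ in $\zeta$. At $y=0$, the principal symbol of $[V,K]$ is $-\zeta\cdot\partial_\zeta\kappa=(d+2)\kappa$, while $\operatorname{div}V=d-1$. So the first two terms together have principal symbol
\[
\big((d+2)-(d-1)\big)\kappa=3\kappa>0
\]
over each $u_i^*$. By continuity, their symbol is positive over a neighborhood of these points. The last term has symbol $2B\chi^2\kappa\ge0$, and $\chi$ is bounded below outside that neighborhood. We fix $B$ so large that the total symbol is positive everywhere.

The function $AQ$ is continuous and vanishes at every $u_i^*$, so (A2) gives
\[
2\int AQ\,d\mu=\langle(AK+KA^*)\Delta,\Delta\rangle\ge c\eps^2-C\|\Delta\|_{-s-1/2}^2\ge\tfrac c2\eps^2-C'\lambda^2 .
\]
The pairings are legitimate because $\Delta\in H^{1-s}$. The last inequality follows from (\ref{weak}) and Young's inequality.

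We now use local minimality. Regard $V(u)$ as a vector orthogonal to $u$, with $V(-u)=-V(u)$. Then
\[
\int AQ\,d\mu=\int V\cdot Z\,d\mu-\sum_ja_jV(u_j)\cdot G(u_j)+B\int\chi^2z\,d\mu-B\int\chi^2q\,d\mu .
\]
The sum is $O(M_1n^{-1}\log n)=O(\lambda^2)$ by Lemma 4.2(c). The last integral is nonnegative by (\ref{pos}). We obtain the key inequality
\begin{equation}\label{key}
\eps^2\lesssim\lambda^2+\Big|\int V\cdot Z\,d\mu\Big|+\omega M_4 .
\end{equation}
The middle term is $O(\omega M_1)$, so Step 2 yields $\eps^2\le n^{-1/2-c}$.

\underline{\textit{Step 4: opposite signs are far apart.}} Put $\bar\eps=\max(\eps,\lambda)$. By (A3), the Lipschitz constant of $q=z-Q$ is $O(\lambda^{1/3}\bar\eps^{2/3})$. The values of $q$ at two neurons of opposite signs differ by at least $2\eta$. Set
\[
h_1=c'\,\frac\eta\lambda\Big(\frac{\lambda}{\bar\eps}\Big)^{2/3}.
\]
For a small enough constant $c'>0$, we have $2h_1\le h_0$, and every ball of radius $2h_1$ contains neurons of one sign only.

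If $D(u_j)\ge h_1/2$, then (\ref{bump}) applied to $\psi_{u_j,h_1/2}$ and Step 3 give
\[
|a_j|\lesssim\eps h_1^{-3/2}\lesssim(\lambda/\eta)^{3/2}\,\bar\eps^2/\lambda\le n^{-c}.
\]
By (\ref{pen}), every such nonzero neuron has $\sgn(a_j)q(u_j)\ge\lambda/2$. We claim that
\begin{equation}\label{tail}
T(h)\lesssim\eps^2/\lambda+\eps h^{-3/2}\qquad\text{for all }h>0.
\end{equation}
For $h_1\le h\le h_0$, let $\psi=\sum_i\psi_{u_i^*,h}$. Then $1-\psi$ vanishes where $D\le h_1/2$, and equals one where $D>h$. Using $\|z\|_\infty=o(\lambda)$, (\ref{dual}) and (A3),
\[
\frac\lambda3T(h)\le\int(1-\psi)(q-z)\,d\mu=-\int(1-\psi)Q\,d\Delta\lesssim\eps\|(1-\psi)Q\|_s\lesssim\eps(\eps+\lambda h^{-3/2}).
\]
For $h<h_1$, the function $\psi_{u_i^*,2h_1}-\psi_{u_i^*,h}$ is nonnegative and vanishes at all true directions. It equals one at distances between $h$ and $h_1$ from $u_i^*$, and its support contains neurons of one sign only. Hence (\ref{bump}) gives $T(h)-T(h_1)\lesssim\eps h^{-3/2}$. For $h>h_0$, use the monotonicity of $T$ and the boundedness of $\Omega$. This proves (\ref{tail}).

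\underline{\textit{Step 5: a faster rate.}} Integrating (\ref{tail}) over $h\ge\eps^{2/3}$, and using $T(h)\le M_0$ for smaller $h$, gives
\[
M_4\lesssim M_{5/4}\lesssim\eps^2/\lambda+n^{o(1)}\eps^{5/6}.
\]
Define $\Psi(u)=\sum_i\psi_{u_i^*,h_0}(u)\,V(u)\cdot Z(u_i^*)$, where in the $i$th term $u$ is represented by the unit vector near $u_i^*$. This function vanishes at the true directions and has $\|\Psi\|_s\lesssim\omega$. So $|\int\Psi\,d\mu|=|\int\Psi\,d\Delta|\lesssim\omega\eps$. By Lemma 4.2(b), $|V\cdot Z-\Psi|\lesssim\omega D^{5/4}$ on $\Omega$. Now (\ref{key}) becomes
\[
\eps^2\lesssim\lambda^2+\omega\eps+(\omega/\lambda)\eps^2+n^{-1/2+o(1)}\eps^{5/6}.
\]
Since $\omega=o(\lambda)$, we conclude that $\eps\le n^{-3/7+o(1)}$.

\underline{\textit{Step 6: one large neuron for each true neuron.}} Let $h_2=n^{-4/15}$. Then $h_2=o(h_1)$, because $h_1\ge n^{-1/6-o(1)}$. Also $\eps h_2^{-3/2}\le n^{-1/35+o(1)}$. By (\ref{bump}),
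\[
\int\psi_{u_i^*,h}\,d\mu=a_i^*+O(n^{-c})\qquad\text{for }h=h_2\text{ and }h=2h_2 .
\]
Only one sign occurs in these integrals. Hence the neurons within distance $h_2$ of $u_i^*$ have sign $\varsigma_i$ and total mass $|a_i^*|+O(n^{-c})$. If there were two of them, Lemma 3.1(c) and (P1) would give
\[
n^{-1/2-o(1)}\lesssim h_2^2=n^{-8/15},
\]
which is false. So there is exactly one. We label it $i$ and orient $u_i$ so that it is close to $u_i^*$.

Call the other nonzero neurons \textit{extra}. Their total mass is $T:=T(h_2)\le n^{-c}$, by (\ref{tail}). Each of them satisfies $\sgn(a_j)q(u_j)\ge\lambda/2$, by (\ref{pen}). Moreover $\sum_j|a_j|=M^*+o(1)<R$, so $\nu=0$. Lemma 3.1(b), Lemma 4.2(c) and (P3) now give
\begin{equation}\label{score}
|G(u_i)|=o(n^{-1/2}),\qquad i=1,\dots,k .
\end{equation}

\underline{\textit{Step 7: there are no extra neurons.}} Let $e_i=|a_i|u_i-v_i^*$ and $e=(e_1,\dots,e_k)$. Write $g=g_1+g_2+g_3$, where
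\[
g_1=\sum_{i\le k}\varsigma_i\,e_i\cdot\nabla\phi_{u_i},\qquad g_2=\sum_{i\le k}\varsigma_i\,v_i^*\cdot(\nabla\phi_{u_i}-\nabla\phi_{u_i^*}),\qquad g_3=\sum_{j\text{ extra}}a_j\phi_{u_j}.
\]
We have $\|g_1\|\gtrsim|e|$, because $H$ is positive definite and $u_i\to u_i^*$. The wedge bound in (\ref{lin}) gives $\|g_2\|\lesssim\sum_i|u_i-u_i^*|^{3/2}\lesssim h_2^{1/2}|e|$. Also $\|g_3\|\lesssim T$. Hence $|e|\lesssim\eps+T$.

Next we estimate the three parts of $\eps^2=\E[g(g_1+g_2+g_3)]$. By (\ref{score}), $|\nabla Q(u_i)|=|Z(u_i)-G(u_i)|\lesssim\omega$, so $|\E[gg_1]|\lesssim\omega|e|$. Since $\eps h_2^{1/2}\le n^{-59/105+o(1)}\le\omega$, we also have $|\E[gg_2]|\lesssim\omega|e|$. Finally,
\[
\E[gg_3]=\sum_{j\text{ extra}}a_j\big(z(u_j)-q(u_j)\big)\le-\lambda T/3 .
\]
Thus $\eps^2+\lambda T/3\lesssim\omega(\eps+T)$, which implies $\eps\lesssim\omega$. It follows that $\|q\|_\infty\le\|z\|_\infty+\|Q\|_\infty\lesssim\omega=o(\lambda)$. An extra neuron would have $|q(u_j)|\ge\lambda/2$, so none exists. In particular $|e|\lesssim\omega$.

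\underline{\textit{Step 8: efficiency.}} The identity $\Pn[rX]=0$ now gives $|b-b^*|\lesssim\omega$, so $|\hat\vt-\vt^*|\lesssim\omega$. By Lemma 4.2(b) and $\|Q\|_{C^{1,1/2}}\lesssim\omega$,
\[
|G(u_i^*)-G(u_i)|\lesssim\omega^{5/4}=o(n^{-1/2}).
\]
Together with (\ref{score}) and $\Pn[rX]=0$, this says that $\Pn[rS]=o(n^{-1/2})$. On the other hand, (\ref{lin}) gives
\[
\big|\Pn[rS]-\Pn[\xi S]+H(\hat\vt-\vt^*)\big|\lesssim\omega\big|\Pn[SS^T]-H\big|+\omega\,\Pn\big[|X|^21_{\mathcal W(C\omega)}(X)\big].
\]
The right side does not depend on the local minimizer, and it is $O_p(\omega^2)=o_p(n^{-1/2})$. This proves (\ref{oracle}) uniformly. The chi-squared limit follows from (\ref{oracle}), (\ref{lin}) and the central limit theorem. \done

\section{Comparison with convex penalties, SCAD and MCP}

In this section we show that the conclusion of Theorem-1 fails for the familiar alternatives. Let $\mathcal S$ be the linear span of the coordinates of $S$. By (\ref{lin}), a fit with the oracle property lies within $L_2$ distance $o_p(n^{-1/2})$ of $\mathcal S$.

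\noindent\textbf{\underline{Theorem-2}}: Assume (M1)--(M3), $m\ge n+2$ and $M^*<R\le\infty$.

(a) If every $p_n$ is convex, then no sequence of local minimizers of (\ref{obj}) has the oracle property.

(b) Suppose that, for all large $n$, $p_n$ is concave and is affine with slope $\eta_n$ on $[\min_i|a_i^*|/4,\infty)$. Then it is false that all local minimizers have the oracle property. More precisely, no sequence of them has it unless $\sqrt n\,p_n'(0+)\to\infty$ and $\sqrt n\,\eta_n\to0$. If both limits hold, then with probability bounded away from zero for large $n$, there is a local minimizer with $k+1$ nonzero neurons whose $L_2$ distance from $\mathcal S$ is at least $n^{-1/2}$.

Part (a) includes weight decay at any level. Part (b) includes SCAD, MCP and capped-$L_1$, with or without added weight decay, whenever the point at which they become flat tends to zero. We begin with a lemma.

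\textbf{Lemma 5.1.} Let each $p_n$ be convex or concave, and suppose that a sequence of local minimizers has the oracle property. Then $\sqrt n\,p_n'(0+)\to\infty$, and the left derivative of $p_n$ at $t_1$ is $o_p(n^{-1/2})$.

\textbf{Proof:} Let $\phi_u^\perp$ be the component of $\phi_u$ orthogonal to $\mathcal S$. By (\ref{oracle}) and (\ref{lin}), for each fixed $u$,
\[
q(u)=\Pn[\xi\phi_u^\perp]+o_p(n^{-1/2}).
\]
Choose $u$ parallel to no $u_i^*$. Then $\phi_u^\perp\ne0$, since $\phi_u$ has a kink along a new hyperplane. So $\sqrt n\,q(u)$ has a nondegenerate normal limit. With probability tending to one there is a zero neuron, and we claim that $|q(u)|\le p_n'(0+)+|q(u_1)|$. To see this, move the zero neuron to $(\pm\sqrt t,\sqrt t\,u)$ and scale neuron 1 down so that $t_1$ decreases by $t$. This move is feasible. Since $|a_1|\le t_1$, it changes the objective by at most $t\,(p_n'(0+)+|q(u_1)|\mp q(u))+o(t)$, and the claim follows. Scaling down neuron 1 alone shows in the same way that the left derivative of $p_n$ at $t_1$ is at most $|q(u_1)|$.

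It remains to show that $q(u_1)=o_p(n^{-1/2})$. We have $q(u_1^*)=o_p(n^{-1/2})$ because $\phi_{u_1^*}\in\mathcal S$. Also $|u_1-u_1^*|=O_p(n^{-1/2})$. The Lipschitz constant of $q$ is at most
\[
\sup_u|\Pn[\xi\nabla\phi_u]|+\Pn\big[|f-f^*|\,|X|\big]=O_p(n^{-1/2}),
\]
by the maximal inequality (\ref{max}) of Appendix A. \done

The lemma also shows that Theorem-1 is sharp in the following sense. Among penalties with (P1) and (P4), properties (P2) and (P3) are necessary for its conclusion to hold for every $f^*$ with $M^*<R$. To obtain (P3) at $t$, take $k=1$ and $|a_1^*|<\min(t,R)$.

\textbf{Proof of Theorem-2:} For a convex penalty, $p_n'(0+)$ is at most the left derivative at $t_1$. So (a) follows from Lemma 5.1. The necessity of the two limits in (b) also follows from that lemma, since $t_1\ge|a_1|\to_p|a_1^*|$. Assume now that both limits hold. We find the required local minimizer under a nearby model in which the first true neuron is split in two, and then change measure. The relevant scale is the cube-root scale of Kim and Pollard (1990).

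\underline{\textit{A family of split networks.}} Define $h$ by $h^{3/2}=C_0n^{-1/2}$, where $C_0\ge1$ is a large constant chosen below. Implied constants do not depend on $C_0$ once $n$ is large. Fix a unit vector $y_0\perp u_1^*$. Let $\mathcal B$ be the compact set of triples $(\vt,\alpha,y)$ with
\[
|\vt-\vt^*|\le h,\qquad |\alpha-\tfrac12|\le\tfrac15,\qquad y\perp u_1^*,\quad |y-y_0|\le\tfrac12 .
\]
Such a triple defines a network $f$, obtained from $f_\vt$ by replacing $\phi_{v_1}$ with $\phi_{v_+}+\phi_{v_-}$, where $v_+=\alpha v_1^*+hy$ and $v_-=v_1-v_+$. The triple is an affine coordinate system for $(b,v_+,v_-,v_2,\dots,v_k)$. We realize $f$ with $t_j=|a_j|$ and write $J(f)$ for its objective value. For large $n$ all these networks satisfy the constraint strictly, and their nonzero neurons lie in the affine range of $p_n$.

Let $f_0$ correspond to $(\vt^*,\frac12,y_0)$, and put $\varrho=\|f-f_0\|$. As in (\ref{lin}),
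\begin{equation}\label{split}
f-f_0=S\cdot(\vt-\vt^*)+w,\qquad |w(x)|\lesssim h|x|\,1_{\mathcal W(Ch)}(x).
\end{equation}
Integrating outside the wedge shows that $|\vt-\vt^*|\lesssim\varrho$.

We claim that $\varrho\gtrsim h^{3/2}$ on the boundary of $\mathcal B$. This is clear if $|\vt-\vt^*|\ge h^{3/2}$. Otherwise $(\alpha,y)$ lies on the boundary of its own range. Write $x=h\tau u_1^*+x'$ with $x'\perp u_1^*$. For $|\tau|,|x'|\le1$,
\[
(f-f_0)(x)=\varsigma_1h\,\big(F_{\alpha,y}-F_{1/2,y_0}\big)(\tau,x')+O(h^{3/2}),
\]
where
\[
2F_{\alpha,y}(\tau,x')=\big|\alpha|a_1^*|\tau+y\cdot x'\big|+\big|(1-\alpha)|a_1^*|\tau-y\cdot x'\big| .
\]
Comparing kinks shows that, within the allowed range, $F_{\alpha,y}=F_{1/2,y_0}$ only if $(\alpha,y)=(\frac12,y_0)$. By compactness, the squared difference has an integral over $|\tau|,|x'|\le1$ that is bounded below on the boundary. Since $dx=h\,d\tau\,dx'$ and the density of $X$ is positive, the claim follows. The same calculation with $y=0$ gives $\|f_0-f^*\|\gtrsim h^{3/2}$.

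\underline{\textit{A local minimizer under the split model.}} Let $P'$ be the law of the sample when $Y=f_0(X)+\xi$. The penalties of $f$ and $f_0$ differ by $O(\eta_n(|\vt-\vt^*|+h^2))$, because $|v_+|+|v_-|=v_1\cdot u_1^*+O(h^2)$. Apply (\ref{max}) to the coordinates of $\xi S$, to the functions $\xi w$ from (\ref{split}), and to the functions $(f-f_0)^2$. Their envelopes have norms $O(1)$, $O(h^{3/2})$ and $O(h^2)$. Under $P'$ we obtain, on all of $\mathcal B$,
\[
J(f)-J(f_0)\ge\tfrac12\varrho^2-\Xi\,n^{-1/2}(\varrho+h^{3/2}),\qquad \Xi\ge0,\quad \E\,\Xi\lesssim1 .
\]
Let $f$ minimize $J$ over $\mathcal B$. With $P'$-probability at least $3/4$, it satisfies $\varrho\lesssim C_0^{-1/2}h^{3/2}$. For large $C_0$ it is then an interior point of $\mathcal B$.

The function $f_0-f^*$ is supported in $\mathcal W(Ch)$, so its projection on $\mathcal S$ has norm $O(h^{1/2}\|f_0-f^*\|)$. Since $f^*\in\mathcal S$, the distance from $f$ to $\mathcal S$ is at least $ch^{3/2}-\varrho$. We fix $C_0$ so large that this is at least $n^{-1/2}$.

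We check that $f$ is a local minimizer in all $m$ neurons. By (\ref{max}) and the bounds above,
\[
\|q\|_\infty\le\sup_u|\Pn[\xi\phi_u]|+\big(\Pn(f-f_0)^2\;\Pn|X|^2\big)^{1/2}=O_p(n^{-1/2}).
\]
So with probability tending to one there is $\lambda'$ with $\|q\|_\infty<\lambda'<p_n'(0+)$. A small perturbation of $b$ and the $k+1$ nonzero neurons cannot lower the objective, because $t_j\ge|a_j|$ and $f$ minimizes $J$ on $\mathcal B$. Such a perturbation also preserves $\|q\|_\infty<\lambda'$. By convexity of the loss in the fitted values, turning on the zero neurons then lowers the loss by at most $\lambda'\sum t_j$, where the sum is over those neurons. It raises the penalty by at least this amount when their $t_j$ are small. Hence the event $\mathcal E$ described in (b) has $P'(\mathcal E)\ge1/2$ for large $n$.

\underline{\textit{Change of measure.}} Let $P$ be the true law of the sample. We have $|f_0-f^*|\lesssim h|x|1_{\mathcal W(Ch)}$. By (M1) and (M2),
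\[
\E_P\Big(\frac{dP'}{dP}\Big)^2=\Big(\E\exp\big\{(f_0-f^*)^2(X)/\sigma^2\big\}\Big)^n=\big(1+O(h^3)\big)^n\le e^{O(C_0^2)} .
\]
The Cauchy--Schwarz inequality gives $P(\mathcal E)\ge\frac14e^{-O(C_0^2)}$. \done

\section{Conclusions and Discussion}

For wide one-hidden-layer ReLU networks under (M1)--(M3), the expectation behind the proposal of Vettam and John (2019) is correct. A Laplace penalty on the neurons, with a small weight decay or a norm constraint, makes every local minimum behave like the oracle. No incoherence condition or dual certificate is needed, and the number of true neurons may exceed the input dimension. The penalty (\ref{example}) needs no side constraint and no knowledge of $k$ or $\sigma$.

The results also change the usual ranking of nonconvex penalties. In LW17, a derivative that vanishes beyond a threshold is what yields the oracle estimator, and a derivative that merely tends to zero looks like a compromise. In a network, a neuron can be split in two. A penalty with no curvature at the size of the pieces has no local means of merging them. The Laplace penalty keeps enough curvature to merge them, while its slope is small enough to leave no first-order bias.

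Several limitations should be kept in mind. The asymptotics are for a fixed true network in fixed dimension. We describe local minimizers, and do not prove that a particular training algorithm reaches one. Biases, classification losses and the unshifted arctan penalty are not covered. An extension to more hidden layers would first have to deal with the local minimum at zero described in section 2.2.

\section*{References}

Akiyama, S. and Suzuki, T. (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. International Conference on Machine Learning. arXiv:2106.06251.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. Journal of Machine Learning Research, 18(19): 1--53.

Del Grande, L., Brune, C. and Carioni, M. (2026). A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785.

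Duval, V. and Peyr\'e, G. (2015). Exact support recovery for sparse spikes deconvolution. Foundations of Computational Mathematics, 15: 1315--1355.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association, 96: 1348--1360.

Groemer, H. (1996). Geometric Applications of Fourier Series and Spherical Harmonics. Cambridge University Press.

Haeffele, B. D. and Vidal, R. (2017). Global optimality in neural network training. IEEE Conference on Computer Vision and Pattern Recognition.

Ho, L. S. T. and Dinh, V. (2021). Searching for minimal optimal neural networks. arXiv:2109.13061.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. Annals of Statistics, 18: 191--219.

Loh, P. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. Journal of Machine Learning Research, 16: 559--616.

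Loh, P. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. Annals of Statistics, 45(6): 2455--2482.

Mourre, E. (1981). Absence of singular continuous spectrum for certain self-adjoint operators. Communications in Mathematical Physics, 78: 391--408.

Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. Neural Computation, 34(2): 476--517.

Pieper, K. and Petrosyan, A. (2022). Nonconvex regularization for sparse neural networks. Applied and Computational Harmonic Analysis, 61: 25--56. arXiv:2004.11515.

Rynkiewicz, J. (2012). General bound of overfitting for MLP regression models. arXiv:1201.0633.

Safran, I. and Shamir, O. (2018). Spurious local minima are common in two-layer ReLU neural networks. International Conference on Machine Learning.

Selesnick, I. W. and Bayram, I. (2014). Sparse signal estimation by maximally sparse convex optimization. IEEE Transactions on Signal Processing, 62(5): 1078--1092.

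Strichartz, R. S. (1972). A functional calculus for elliptic pseudo-differential operators. American Journal of Mathematics, 94: 711--722.

Taylor, M. E. (1981). Pseudodifferential Operators. Princeton University Press.

Taylor, M. E. (2011). Partial Differential Equations III: Nonlinear Equations. 2nd ed. Springer.

Trzasko, J. and Manduca, A. (2009). Highly undersampled magnetic resonance image reconstruction via homotopic $\ell_0$-minimization. IEEE Transactions on Medical Imaging, 28(1): 106--121.

van den Dries, L. (1998). Tame Topology and O-minimal Structures. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer.

Vettam, S. and John, M. (2019). Regularized deep learning with nonconvex penalties. arXiv:1909.05142.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 38(2): 894--942.

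Zhou, M. and Ge, R. (2024). How does gradient descent learn features: A local analysis for regularized two-layer neural networks. arXiv:2406.01766.

Zhou, M., Ge, R. and Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. Conference on Learning Theory.

Zimmermann, J. P., Balakin, A., Grillo, M. and Loho, G. (2026). Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

\section*{Appendix A: Proof of Lemma 4.2}

We use one maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $\mathcal F$ is a VC-subgraph class with envelope $\bar F$, then
\begin{equation}\label{max}
\E\sup_{F\in\mathcal F}|(\Pn-\E)F|\lesssim n^{-1/2}\big(\E\bar F^2\big)^{1/2},
\end{equation}
with a constant depending only on the VC index. Every class to which we apply (\ref{max}) is contained in a fixed semialgebraic family of functions of $(x,\xi)$. Such a family has finite VC index (van den Dries, 1998, Chapter 5). The assertions about $\Pn[XX^T]$ and $\Pn[\xi X]$ follow from Chebyshev's inequality.

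\underline{\textit{Part (b).}} Let $F_1$ range over $\xi$, the coordinates of $X$, and the coordinates of $\nabla\phi_v(X)$ for unit $v$. Let $F_2$ range over the coordinates of $\nabla\phi_u$ and of $(\nabla\phi_u-\nabla\phi_{u_i^*})/|u-u_i^*|^{1/4}$, for unit $u$. We claim that
\begin{equation}\label{unif}
\E\sup_{F_1,F_2}|(\Pn-\E)[F_1F_2]|\lesssim n^{-1/2}.
\end{equation}
For the first type of $F_2$ this is (\ref{max}). For the second type, the functions $F_1(\nabla\phi_u-\nabla\phi_{u_i^*})$ with $|u-u_i^*|\le t$ have envelope $(|\xi|+|X|)|X|1_{\mathcal W(t)}(X)$, whose norm is $O(t^{1/2})$. The range $t/2<|u-u_i^*|\le t$ thus contributes $O(n^{-1/2}t^{1/4})$. Summing over dyadic $t\le2$ proves (\ref{unif}). By Markov's inequality, the supremum in (\ref{unif}) is at most $\omega$ with probability tending to one.

On this event, consider the function $v\mapsto(\Pn-\E)[\phi_vF_2]$ on $\mathbb R^d$. It is even, vanishes at zero, and is Lipschitz with gradient $(\Pn-\E)[\nabla\phi_vF_2]=O(\omega)$ almost everywhere. Hence $|(\Pn-\E)[gF_2]|\lesssim\omega\|\Delta\|_\flat$. Also $|g(x)|\lesssim|x|\,\|\Delta\|_\flat$, so $\Pn[rX]=0$ gives $|b-b^*|\lesssim L$. Since $r=\xi-(b-b^*)\cdot X-g(X)$, we get $|(\Pn-\E)[rF_2]|\lesssim\omega L$. This proves both bounds on $Z(u)=(\Pn-\E)[r\nabla\phi_u]$. The bound on $z$ follows because its homogeneous extension to $\mathbb R^d$ is Lipschitz with gradient $Z$ almost everywhere.

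\underline{\textit{Part (c).}} Almost surely, no hyperplane through the origin contains $d$ of the inputs. With probability tending to one, $|\xi|$ and $|X|$ are $O(\sqrt{\log n})$ at every observation. Then $|r|\,|X|\lesssim L\log n$ at every observation, and the assertion follows from Lemma 3.1(d).

\underline{\textit{Part (a).}} Take an $h$-net of the sphere with $h=n^{-1/(4d)}$ and $O(n^{1/4})$ points. Identify functions with their vectors of sample values in $\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto the span of the coordinates of $X$ and of the $\phi_v$ with $v$ in the net. Put $\xi^\perp=\xi-\Pi\xi$. Then $\Pn(\Pi\xi)^2=O_p(n^{-3/4})$. Given the inputs, $\Pi\xi$ is centered and independent of $\xi^\perp$. Jensen's inequality and (\ref{max}) therefore give
\[
\E\sup_u|\Pn[\xi^\perp\phi_u]|\le\E\sup_{|u-v|\le h}|\Pn[\xi^\perp(\phi_u-\phi_v)]|\le\E\sup_{|u-v|\le h}|\Pn[\xi(\phi_u-\phi_v)]|\lesssim hn^{-1/2}.
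\]
Let $M=\sum_j|a_j|$. Using $\Pn[rX]=0$, we find that with probability tending to one every local minimizer satisfies
\begin{align*}
\int q\,d\Delta&=\Pn[\xi(f-f^*)]-\Pn(f-f^*)^2\\
&\le\tfrac14\Pn(\Pi\xi)^2+(M+M^*)\sup_u|\Pn[\xi^\perp\phi_u]|\le n^{-1/2-c}(1+M).
\end{align*}
By Lemma 3.1(b), the left side is at least $(\eta+\nu)M-(\lambda+\nu)M^*$. By (P4), for large $n$,
\[
(\eta/2+\nu)M\le(\lambda+\nu)M^*+\lambda .
\]
If $\nu=0$, this gives $M\lesssim\lambda/\eta=n^{o(1)}$. If $\nu>0$, then $M=R<\infty$, and it gives $\nu(R-M^*)\lesssim\lambda$. \done

\end{document}
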